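# The Complexity of Probabilistic Black-Box Checking: A Vasilevskii–Chow Theorem for Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many runs are needed to test or control a stochastic black-box system, modelled as a deterministic Markov decision process (MDP) with hidden states. For a non-stochastic system with $a$ inputs, the Vasilevskii–Chow theorem says that each state beyond those of the specification multiplies the cost of complete testing by $a$. We prove its stochastic counterpart. With $b$ outputs, horizon $H$, and $k$ extra states, the factor is $\Theta(a\,m^{b-1})$, where $m$ is the largest integer with $m\le k$ and $m^m\le 1+H/k$. The upper bound assumes nothing about the probabilities of the black box or the distinguishability of its states. The matching lower bound holds for fixed alphabets and runs of any length. The same factor governs probabilistic black-box checking: for $\log H\le n\le\sqrt H$, the optimal number of runs for an $n$-state system is $\Theta(\log H/\log\log H)^{(b-1)n}$. Finally, without extra states, polynomially many runs suffice, but computing the verdict is as hard as detecting a noisy parity.

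## 1 Introduction

Protocol stacks and embedded controllers can often be examined only through their inputs and outputs. *Black-box checking (BBC)* [13] verifies such a system by alternating automata learning, model checking, and conformance testing. Its guarantee comes from the theorem of Vasilevskii [20] and Chow [3]. If the system under test (SUT) has at most $k$ more states than a minimal $n$-state specification, then $\mathrm{poly}(n)\,a^{k+1}$ tests decide equivalence, where $a$ is the number of inputs. Combination locks [12] show that the factor $a^k$ is necessary.

Shijubo, Waga, and Suenaga [17] extended BBC to stochastic systems. Their method, ProbBBC, searches for a strategy maximizing the probability of a temporal property on a black-box deterministic MDP. It is guaranteed to converge in the limit, and its cost is studied experimentally. This leaves the user without a rule for when to stop. The classical theorem does not supply one, because a stochastic SUT cannot be made to repeat a trace, and its states may differ by arbitrarily small amounts.

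In this paper, we find the number of runs that is necessary and sufficient. Let $b$ be the number of outputs and $H$ the horizon of the properties. Each unknown state multiplies the cost by
$$\Theta(a\,m^{b-1}),\qquad m=\max\{j\le k: j^j\le 1+H/k\},$$
where the constants depend on $b$. Typically, $m$ is of order $\log H/\log\log H$.

**Example 1.1 (certification).** Suppose that a lossy protocol has a reference model whose states can be reached and told apart with non-negligible probability. Suppose also that an implementation has no more states than the model. Then polynomially many runs certify that no strategy separates the two by more than $\varepsilon$ in $H$ steps.

**Example 1.2 (controller synthesis).** Consider a plant with fixed alphabets, $n$ hidden states, and deadline $H=n^2$. A non-stochastic plant needs $2^{\Theta(n)}$ runs in the worst case. Trying all $n$-state controllers takes $2^{\Theta(n\log n)}$ runs. For stochastic plants, the answer is $2^{\Theta(n\log\log n)}$.

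The additional cost comes from waiting. To see a rare output, a tester must keep the SUT inside a cycle of hidden states, so it must guess where the other outputs lead. Our main technical result shows that almost all of these guesses can be confined to about $m$ candidates. A stochastic combination lock shows that this many candidates are needed.

*Summary of the contributions.*

- We give a complete conformance test for deterministic MDPs with extra states (Theorem 4.2).
- We give black-box checking algorithms with finite bounds that need only a bound on the number of states (Theorem 4.3).
- We prove that the cost per state is optimal up to a constant factor in both problems (Theorem 5.1).
- We separate the number of runs from the cost of computing a verdict (Proposition 5.4).

*Outline.* Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

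## 2 Related Work

**Table 1.** Guarantees for systems with hidden states.

| | System | Assumption on the SUT | Number of runs |
|---|---|---|---|
| **This paper** | stochastic | state bound | $\mathrm{poly}\cdot\Theta(am^{b-1})^k$, tight |
| [3, 20] | non-stochastic | state bound | $\mathrm{poly}\cdot a^k$, tight |
| [17, 18] | stochastic | finitely many states | convergence in the limit |
| [16] | stochastic | reachability, distinguishability, minimum probability | polynomial in their inverses |

Table 1 lists the closest results. The learner $\mathrm{L}^*_{\mathrm{MDP}}$ of Tappler et al. [18], which ProbBBC uses, replaces equivalence queries by randomized testing. Ronca and De Giacomo [16] study the closely related regular decision processes. Their reachability and distinguishability parameters refer to uniformly random inputs and can be arbitrarily small. Our bounds for synthesis depend on no such parameter.

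Statistical tests have been developed for probabilistic input-output conformance [4] and for given mutants of a probabilistic machine [5]. Complete test methods are known when only the timing is random [6], and when outputs are compared up to a tolerance [7]. We know of no earlier tight bound in terms of extra states when the transitions themselves are random.

Several ingredients are inherited. The division of a test into access, middle, and suffix is due to Vasilevskii and Chow, and our bases adapt those in [19]. Our consistency condition is a quantitative version of Angluin's [1]. Executing a strategy while tracking a model is the scaffold technique of [17]. The central new ingredients are the explorer of Section 4.2 and the locks of Section 5.

We use a finite horizon because, without further assumptions, no non-finitary LTL objective is PAC-learnable [22].

## 3 Preliminaries

### 3.1 Model of systems

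The alphabets $\Sigma^{\mathrm{in}}$ and $\Sigma^{\mathrm{out}}$ have sizes $a\ge2$ and $b\ge2$.

**Definition 3.1 (deterministic MDP).** An MDP consists of a finite set $Q$ of states, an initial state $q_0$, a transition function $\Delta\colon Q\times\Sigma^{\mathrm{in}}\to \mathit{Dist}(Q)$, and a labelling $L\colon Q\to\Sigma^{\mathrm{out}}$. It is *deterministic* if the states in the support of each $\Delta(q,x)$ have different labels.

All our MDPs are deterministic. We write $P(o\mid q,x)$ for the probability that the next label is $o$, and $q\cdot xo$ for the corresponding successor. If that probability is zero, we put $q\cdot xo=q$. Thus every *trace* in $(\Sigma^{\mathrm{in}}\times\Sigma^{\mathrm{out}})^*$ leads to a unique state.

A *run* resets the SUT and then feeds it inputs, observing only labels. The first reset reveals the initial label, so we assume that all MDPs under comparison share it.

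A *strategy* uses the trace so far, and possibly finitely many random choices, to select an input or to stop. Its *length* is the largest number of inputs it feeds. Its *outcome* consists of the trace and its random choices.

We write $\mathrm{reach}(t)$ for the maximum probability of visiting the state $t$ within $H$ steps. We write $\mathrm{reach}(s,X,t)$ for the same quantity when the run starts in $s$ and may visit only states of $X$ before $t$.

### 3.2 Distances

For states $q,q'$, possibly of different MDPs, $d_H(q,q')$ is the largest total variation distance between the outcome distributions from $q$ and $q'$ under a strategy of length at most $H$. A deterministic strategy feeding exactly $H$ inputs attains it. For MDPs, $d_H$ refers to their initial states. Two MDPs are *equivalent* if $d_H=0$ for every $H$.

A *property of horizon $H$* is a set of traces of length $H$, such as one defined by a bounded LTL formula. If $d_H(\mathcal M,\mathcal M')\le\varepsilon$, then for every such property, an optimal strategy for $\mathcal M'$ is $2\varepsilon$-optimal for $\mathcal M$.

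Let $\psi_w(q)$ be the unit vector of square roots of the outcome probabilities of the strategy $w$ from $q$. If distributions $P,P'$ have square roots $\psi,\psi'$, then
$$\mathrm{TV}(P,P')\le\|\psi-\psi'\|,\qquad \bigl|\sqrt{P(E)}-\sqrt{P'(E)}\bigr|\le\|\psi-\psi'\| \tag{1}$$
for every event $E$. These follow from the Cauchy–Schwarz and triangle inequalities.

### 3.3 Estimation under a fixed strategy

The next lemma is the standard maximum-likelihood argument; see [21].

**Lemma 3.2.** *Let $\mathcal M$ have at most $N$ states, and let the strategy $T$ have length $\ell$. From $\xi^{-1}\mathrm{poly}(N,a,b,\log(\ell/\xi\delta))$ runs of $T$, one can compute an MDP $\hat{\mathcal M}$ with at most $N$ states such that $\|\psi_T(\mathcal M)-\psi_T(\hat{\mathcal M})\|^2\le\xi$ with probability at least $1-\delta$.*

*Proof.* Make $Z$ runs and put $J=2bZ\ell$. Return the most likely of the $(NbJ)^{O(Nab)}$ MDPs with at most $N$ states whose probabilities are multiples of $1/J$.

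One candidate is obtained from $\mathcal M$ by rounding each $(1-b/J)P(o\mid q,x)$ up and giving the remaining mass to a possible output. Its likelihood is at least $(1-b/J)^{Z\ell}\ge1/2$ times that of $\mathcal M$.

Now take a candidate at squared distance more than $\xi$. The square root of its likelihood ratio to $\mathcal M$ has expectation at most $(1-\xi/2)^Z$. Hence that ratio reaches $1/2$ with probability at most $\sqrt2\,e^{-Z\xi/2}$. A union bound finishes the proof. ∎

## 4 Complete testing and black-box checking

**Definition 4.1 (basis).** A *$\mu$-basis* of an MDP is a set $B$ of states with the following properties. It contains the initial state, each $q\in B$ has $\mathrm{reach}(q)\ge\mu$, and any two members either have different labels or satisfy $d_H\ge\mu$.

The initial state alone is always a $1$-basis, so the following problem applies to every specification.

> **Conformance testing problem.**
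> Input: An $n$-state MDP $\mathcal S$ with a $\mu$-basis $B$, and a black-box MDP $\mathcal M$ with at most $|B|+k$ states.
> Problem: With probability at least $1-\delta$, accept if $\mathcal M$ is equivalent to $\mathcal S$, and reject if $d_H(\mathcal M,\mathcal S)>\varepsilon$.

> **Near-optimal strategy synthesis problem.**
> Input: A black-box MDP $\mathcal M$ with at most $n$ states, and a property $\varphi$ of horizon $H$.
> Problem: With probability at least $1-\delta$, find a strategy whose probability of satisfying $\varphi$ is within $\varepsilon$ of the maximum.

### 4.1 Overview of the results

For $k\ge1$, define
$$R=1+H/k,\qquad m=\max\{j\le k: j^j\le R\},\qquad K_k=\bigl(2^{4b+22}\,a\,m^{b-1}\bigr)^k,$$
and let $K_0=1$. Below, $\mathrm{poly}$ denotes a polynomial of fixed degree in $n,k,a,b,H,1/\varepsilon,1/\mu$, and $\log(1/\delta)$.

**Theorem 4.2 (conformance testing).** *The conformance testing problem can be solved with $K_k\cdot\mathrm{poly}$ runs of polynomial length.*

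**Theorem 4.3 (black-box checking).** *Let $\mathcal M$ have at most $n$ states.*

1. *With $K_n\cdot\mathrm{poly}$ runs of polynomial length, one can compute an MDP $\hat{\mathcal M}$ such that $d_H(\mathcal M,\hat{\mathcal M})\le\varepsilon$ with probability at least $1-\delta$. Thus this many runs solve the synthesis problem for all properties of horizon $H$ at once.*
2. *If $\varphi$ consists of the traces of length $H$ accepted by a given DFA $\mathcal A$, the synthesis problem can be solved in time $K_n^4\cdot\mathrm{poly}\cdot|\mathcal A|^{O(1)}$.*

The proofs have two components. An *explorer* reaches every relevant hidden state, losing only a factor $K_k$ against a strategy that knows the SUT. A family of *suffixes* then turns agreement on the explored states into agreement under all strategies.

### 4.2 Detail of the explorer

Fix $k\ge1$ and $\zeta\in(0,1)$, and put $\ell=\lceil R(k+\ln(1/\zeta))\rceil$.

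A *plan* is a directed graph with a root, from which all vertices are reachable, and an exit without outgoing edges. Each *inner* vertex, meaning each vertex other than the exit, carries an input and has at most one outgoing edge per output. We identify isomorphic plans.

To run a plan, start at the root, feed the input of the current vertex, and follow the edge of the observed output. The run succeeds on reaching the exit. It stops and fails if the edge is missing or $\ell$ steps pass without success. Let $\mathrm{succ}_s(G)$ be the success probability of $G$ from state $s$. We call $G$ *faithful* for $(s,t)$ if every successful run from $s$ ends in $t$.

**Lemma 4.4 (explorer).** *There is a distribution $\nu$ on at most $K_k$ plans, depending only on $a,b,k,H$, with the following property. For every MDP, every set $X$ of at most $k$ states, and all $s\in X$ and $t\notin X$,*
$$\mathrm{reach}(s,X,t)\le\zeta+K_k\sum_{G\text{ faithful for }(s,t)}\nu(G)\,\mathrm{succ}_s(G).$$
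*The plans can be listed in time $K_k\cdot\mathrm{poly}$.*

The *explorer* draws a plan from $\nu$ and runs it. The lemma gives
$$\mathrm{reach}(s,X,t)\le\zeta+K_k\Pr(\text{the explorer started in }s\text{ ends in }t). \tag{2}$$
The rest of this subsection proves the lemma.

#### 4.2.1 Local plans

An *arborescence* of a plan is a subtree directed away from the root. If it contains the exit, its *order* is the depth-first preorder that takes children by increasing output, except that the child on the path to the exit comes last.

A plan with at most $k$ inner vertices is *local* if it has a spanning arborescence $A$ and a level $\lambda(e)\in\mathbb N$ for each edge $e$ such that:

- **(L1)** $\sum_e\lambda(e)\le8k$.
- **(L2)** For each $j\ge0$, the edges of $A$ of level at most $j$ form an arborescence $A[j]$ containing the exit.
- **(L3)** Each edge outside $A$ of level $j$ joins vertices of $A[j]$ whose positions in the order of $A[j]$ differ by less than $m2^j$.

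For any plan $G$, let $c(G)$ be its number of edges minus its number of inner vertices. This is the number of edges outside a spanning arborescence. Put $z(G)=(b-1)k-c(G)$, which is nonnegative when $G$ has at most $k$ inner vertices.

A local plan is determined by the following data.

1. For each inner vertex, in breadth-first order of $A$, and each output, one of four options: no edge, a tree edge to an inner vertex, a tree edge to the exit, or a non-tree edge. There are at most $4^{bk}$ choices, and they determine $A$ and $c(G)$.
2. The inputs, with at most $a^k$ choices.
3. The levels, with at most $\binom{bk+8k}{bk}\le2^{(b+8)k}$ choices.
4. The targets of the non-tree edges. By (L3) and (L1), there are at most $(2m)^{c(G)}2^{8k}\le2^{(b+7)k}m^{c(G)}$ choices.

Therefore
$$\sum_{G\text{ local}}m^{z(G)}\le\bigl(2^{4b+15}\,a\,m^{b-1}\bigr)^k. \tag{3}$$
We let $\nu(G)$ be proportional to $m^{z(G)}$ on local plans. Enumerating the data lists them within the stated time.

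#### 4.2.2 Reduction to walks

Let $\gamma=H/(H+k)$, so that $\gamma^H\ge e^{-k}$ and $\sum_{i\ge0}\gamma^i=R$. Give a run from $s$ the payoff $\gamma^i$ if it first leaves $X$ at step $i$ and then enters $t$. Give all other runs payoff zero.

A finite discounted MDP has an optimal strategy that assigns one input to each state [15, Section 6.2]. Fix such a strategy, and consider the resulting Markov chain. Its expected payoff is at least $e^{-k}\,\mathrm{reach}(s,X,t)$. Walks longer than $\ell$ contribute at most $\gamma^\ell\le e^{-\ell/R}\le e^{-k}\zeta$. Hence
$$\mathrm{reach}(s,X,t)\le\zeta+e^k\sum_\rho\gamma^{|\rho|}\Pr(\rho), \tag{4}$$
where $\rho$ ranges over the positive-probability walks from $s$ to $t$ that have length at most $\ell$ and all edge sources in $X$.

#### 4.2.3 Shortening a walk

Fix such a walk $\rho$. We erase its loops in rounds. Let $D\ge0$ be least with $m2^D\ge k$; then $m2^D<2k$.

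We construct walks $\rho_0=\rho,\rho_1,\dots,\rho_D$ from $s$ to $t$. The walk $\rho_l$ is divided into at most $2^l$ consecutive *pieces*. Different pieces have disjoint sets of edge sources, each of size at most $m2^{D-l}$. Initially there is one piece.

To obtain $\rho_{l+1}$, treat each piece as follows.

1. Let $S$ consist of its first $m2^{D-l-1}$ distinct sources, or all its sources if there are fewer.
2. Let $e$ be its last edge with source in $S$, and let $u$ be that source.
3. Delete the closed walk from the first departure from $u$ up to, but excluding, $e$.
4. Split the piece after $e$, discarding the second part if it is empty.

The sources of the first part lie in $S$, since they first appear no later than $u$. The sources of the second part lie outside $S$. So the invariant is preserved.

The last edge of a piece is never deleted and remains the last edge of a piece. Each deletion occurs immediately before such an edge. By induction we obtain:

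**(R)** The walk $\rho$ is recovered from $\rho_l$ by choosing a set $U\subseteq X$ with $|U|\le2^l-1$ and inserting a closed walk before the last departure from each $u\in U$.

The edges of $\rho_l$, together with the chosen inputs, form a plan $G_l$ with root $s$ and exit $t$. It is faithful for $(s,t)$, and $G_0\supseteq\dots\supseteq G_D$. Let $d$ be the largest index with
$$z(G_d)\ge m(2^d-1). \tag{5}$$
The index $0$ satisfies this inequality, so $d$ exists.

**Claim.** *The plan $G_d$ is local, and $R^{2^d-1}\le16^k m^{z(G_d)}$.*

*Proof.* The inequality is trivial for $d=0$. If $d\ge1$, then $m<k$, so $R<(m+1)^{m+1}\le(4m)^m$. The inequality follows from (5) and $m2^d<2k$.

For an edge $e$ of $G_d$, let $\lambda(e)$ be the number of indices $l\in(d,D]$ with $e\notin G_l$.

Suppose that $G_l$ has $v$ inner vertices. Then $c(G_l)\le(b-1)v$, so $k-v\le z(G_l)$. Thus $G_l$ has
$$bk-z(G_l)-(k-v)\ge bk-2z(G_l)$$
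edges, whereas $G_d$ has at most $bk$. The maximality of $d$ gives (L1):
$$\sum_e\lambda(e)\le\sum_{l=d+1}^D2z(G_l)\le\sum_{l=d+1}^D2m2^l\le8k.$$

Take a spanning arborescence of $G_D$, and extend it successively to spanning arborescences of $G_{D-1},\dots,G_d$. Call the last one $A$. For $j\le D-d$, the set $A[j]$ is the arborescence chosen for $G_{D-j}$, and for larger $j$ it is $A$. This gives (L2).

In $G_{D-j}$, the last edge of a piece is the only edge from that piece or an earlier one to the later vertices. It therefore lies on the path to the exit in $A[j]$, and the later vertices form a final segment of the order. Consequently, the sources of each piece form an interval of at most $m2^j$ positions. A non-tree edge of level $j$ belongs to $G_{D-j}$ and is not the last edge of a piece. Both its ends thus lie in one interval, which gives (L3). ∎

#### 4.2.4 Summation

Group the walks in (4) by the plan $G=G_d$ and the set $U$ of (R). The plan determines the state at each of its vertices, because the MDP is deterministic.

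Within a group, the different shortened walks $\rho_d$ are different successful runs of $G$. Their total probability is at most $\mathrm{succ}_s(G)$. The closed walks at any one state have total discounted probability at most $\sum_i\gamma^i=R$. By (R) and the claim, the group contributes at most
$$R^{|U|}\,\mathrm{succ}_s(G)\le16^k m^{z(G)}\,\mathrm{succ}_s(G).$$
There are at most $2^k$ sets $U$, and $32e<2^7$. Combining (3) and (4) proves Lemma 4.4. ∎

### 4.3 Detail of the comparison of two MDPs

Let $\mathcal M,\mathcal M'$ be any MDPs with at most $N$ states, and fix $\eta,\kappa\in(0,1)$.

For a set $W$ of deterministic strategies, $\mathrm{Ext}(W)$ consists of the strategies that feed one input and, after output $o$, continue with some $w_o\in W$. Define
$$\beta_W(q,q')=\min_{w\in W}\langle\psi_w(q),\psi_w(q')\rangle .$$
Splitting traces by their first output gives
$$\beta_{\mathrm{Ext}(W)}(q,q')=\min_x\sum_o\sqrt{P(o\mid q,x)P'(o\mid q',x)}\;\beta_W(q\cdot xo,\,q'\cdot xo). \tag{6}$$

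A *suffix family* is a sequence $W_0,W_1,\dots$ in which $W_0$ contains only the empty strategy, $W_{j+1}\subseteq\mathrm{Ext}(W_j)$, and $1\le|W_j|\le N^2$.

Fix $h<H$ and a strategy $\alpha$. Let $V$ consist of the strategies $xw$ ("feed $x$, then run $w$") with $w\in W_0\cup\dots\cup W_h$. The test $T_h(\alpha)$ runs $\alpha$ and then a uniformly random member of $V$.

Two states are *close* if $\|\psi_w(q)-\psi_w(q')\|\le\eta$ for all $w\in\mathrm{Ext}(W_j)$ and $j\le h$. Replacing a state by a close one changes $\beta_{W_{j+1}}$ and $\beta_{\mathrm{Ext}(W_j)}$ by at most $\eta$. Put
$$\xi=\frac{\kappa\eta^2}{4aHN^3}. \tag{7}$$

**Lemma 4.5 (matching).** *Suppose that $\|\psi_T(\mathcal M)-\psi_T(\mathcal M')\|^2\le\xi$ for $T=T_h(\alpha)$. Let $E$ be a set of outcomes of $\alpha$ that all lead $\mathcal M$ to $q$ and have total probability at least $\kappa'\ge\kappa$ in $\mathcal M$. Then $\mathcal M'$ has a state $q'$, close to $q$ and with the same label, such that the outcomes in $E$ leading to $q'$ have probability at least $\kappa'/4N$ in $\mathcal M'$.*

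*Proof.* Let $P,P'$ be the outcome distributions of $\alpha$, and let $q_u,q'_u$ be the states reached by the outcome $u$. Expanding the squared distance gives
$$\xi\ge\sum_u\Bigl(\sqrt{P(u)}-\sqrt{P'(u)}\Bigr)^2+\sum_u\frac{\sqrt{P(u)P'(u)}}{|V|}\sum_{v\in V}\|\psi_v(q_u)-\psi_v(q'_u)\|^2. \tag{8}$$

Choose $q'$ so that $E'=\{u\in E:q'_u=q'\}$ has $P(E')\ge\kappa'/N$. Since $\xi\le\kappa'/4N$, (1) gives $P'(E')\ge\kappa'/4N$. The first sum in (8) then gives
$$\sum_{u\in E'}\sqrt{P(u)P'(u)}\ge\frac{P(E')+P'(E')-\xi}{2}\ge\frac{\kappa'}{2N}.$$
In particular, some trace in $E'$ is possible in both MDPs, so the labels agree.

Since $|V|\le aHN^2$, the second sum gives $\sum_{v\in V}\|\psi_v(q)-\psi_v(q')\|^2\le\eta^2$. Consider a member of $\mathrm{Ext}(W_j)$ with input $x$ and continuations $w_o$. Its traces with first output $o$ contribute the same amount to the squared distance as they do under $xw_o$. Its squared distance is therefore at most this sum. ∎

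A set $Y$ of states is *dominant* if $\sum_{t\notin Y}\mathrm{reach}(t)\le\eta^2$. A suffix family is *consistent* on $Y$ if
$$\beta_{W_{j+1}}(q,r)\le\beta_{\mathrm{Ext}(W_j)}(q,r)+4\eta\qquad\text{for all }q,r\in Y\text{ and }j<H.$$

**Lemma 4.6 (completeness).** *Take $h=H-1$. Let $Y,Y'$ be dominant in $\mathcal M,\mathcal M'$, and let the suffix family be consistent on $Y$. Suppose that the initial states are close and that each state of $Y'$ is close to a state of $Y$. Then $d_H(\mathcal M,\mathcal M')\le\sqrt{18H\eta}$.*

*Proof.* Let $q\in Y$ and $q'\in Y'$. Replace $q'$ by a close state of $Y$, apply consistency, and replace it back. This gives
$$\beta_{W_{j+1}}(q,q')\le\beta_{\mathrm{Ext}(W_j)}(q,q')+6\eta. \tag{9}$$

Fix a deterministic strategy $w$ feeding $H$ inputs. For a trace $u$, let $g(u)$ be the geometric mean of its probabilities under $w$ in the two MDPs. The sum of $g$ over any prefix-free set is at most $1$. Call $u$ *inside* if $u$ and all its prefixes lead into $Y\times Y'$. Put
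$$\Phi_i=\sum_{|u|=i,\ u\text{ inside}}g(u)\,\beta_{W_{H-i}}(q_u,q'_u).$$
Dominant sets contain the initial states, so $\Phi_0\ge1-\eta$. Also $\Phi_H\le\langle\psi_w(\mathcal M),\psi_w(\mathcal M')\rangle$.

Let $F$ be the set of prefix-minimal traces of length at most $H$ that are not inside. By (9) and (6),
$$\Phi_i\le\Phi_{i+1}+6\eta+\sum_{u\in F,\ |u|=i+1}g(u).$$
The traces in $F$ that leave $Y$ have probability at most $\eta^2$ in $\mathcal M$. By Cauchy–Schwarz, their total $g$ is at most $\eta$. The same holds for $Y'$.

Summing over $i$ gives $\Phi_H\ge1-(6H+3)\eta\ge1-9H\eta$. Hence $\|\psi_w(\mathcal M)-\psi_w(\mathcal M')\|^2\le18H\eta$, and (1) applies. ∎

### 4.4 Correctness of the tester

*Proof of Theorem 4.2.* Put
$$N=n+k,\quad \eta=\min\Bigl(\frac{\varepsilon^2}{18H},\frac\mu3\Bigr),\quad \zeta=\frac{\eta^2}{2N^2H},\quad \kappa=\frac{\mu\zeta}{8N^2K_k},$$
and define $\xi$ by (7). The tester proceeds as follows.

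1. For $j<H$, let $W_{j+1}$ contain a strategy attaining $\beta_{\mathrm{Ext}(W_j)}(q,r)$ for each pair $q,r$ of states of $\mathcal S$.
2. Let $\alpha$ choose $q\in B$ uniformly and run a strategy attaining $\mathrm{reach}(q)$ in $\mathcal S$. It does so until the trace leads $\mathcal S$ to $q$ or $H$ steps have passed. It then tosses a fair coin. On heads it stops, and on tails it runs the explorer with parameter $k$, if $k\ge1$.
3. Apply Lemma 3.2 to $T=T_{H-1}(\alpha)$ with accuracy $\xi/4$. Accept if and only if $\|\psi_T(\hat{\mathcal M})-\psi_T(\mathcal S)\|^2\le\xi/4$.

This takes $K_k\cdot\mathrm{poly}$ runs of polynomial length. Assume that the estimation succeeds. An equivalent SUT is then accepted. Conversely, suppose that the tester accepts, so that $\|\psi_T(\mathcal M)-\psi_T(\mathcal S)\|^2\le\xi$.

The suffix family is consistent on all states of $\mathcal S$. By induction with (6), $\beta_{W_H}$ on $\mathcal S$ equals the minimum over all deterministic strategies feeding $H$ inputs.

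*The basis is present in the SUT.* For $q\in B$, consider the outcomes in which $q$ is chosen, $\mathcal S$ reaches $q$, and the coin shows heads. They have probability at least $\mu/2N$ in $\mathcal S$. Lemma 4.5 gives a state $s_q$ of $\mathcal M$, close to $q$ and with the same label. Moreover, with probability at least $\mu/8N^2$, the SUT is in $s_q$ at the toss and the coin shows heads. The same holds for tails. For the initial state the trace is empty, so the two initial states are close.

The states $s_q$ are distinct. This is clear for different labels. Otherwise $d_H(q,r)\ge\mu$, so some $w\in W_H$ has $\|\psi_w(q)-\psi_w(r)\|\ge\mu>2\eta$. Hence at most $k$ states of $\mathcal M$ remain, and we call them *extra*.

*All relevant states are explored.* Let $Y'$ be the set of states of $\mathcal M$ in which $\alpha$ ends with probability at least $\kappa$. Every $t\notin Y'$ is extra. From any $s_q$, the explorer ends in such a $t$ with probability at most $8N^2\kappa/\mu=\zeta/K_k$.

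Let $X_q$ consist of $s_q$ and the extra states other than $t$. Then $|X_q|\le k$, and (2) gives $\mathrm{reach}(s_q,X_q,t)\le2\zeta$. A run that reaches $t$ has a last preceding visit to some $s_q$. A union bound over $q$ and the time of that visit gives $\mathrm{reach}(t)\le2NH\zeta$. Thus $Y'$ is dominant.

Lemma 4.5 shows that each state of $Y'$ is close to a state of $\mathcal S$. Lemma 4.6, with $Y$ the set of all states of $\mathcal S$, gives $d_H(\mathcal S,\mathcal M)\le\varepsilon$. ∎

### 4.5 Correctness of black-box checking

*Proof of Theorem 4.3(1).* Put
$$N=n,\quad\eta=\frac{\varepsilon^2}{18H},\quad\zeta=\frac{\eta^2}{2n},\quad\kappa_1=\frac{\zeta}{2K_n},\quad\kappa=\frac{\kappa_1}{4n},$$
and define $\xi$ by (7). Let $\alpha$ toss a fair coin, stop on heads, and run the explorer with parameter $n$ on tails. For $j=0,\dots,H-1$, do the following.

1. Compute $\mathcal M_j$ by applying Lemma 3.2 to $T_j(\alpha)$ with accuracy $\xi$ and failure probability $\delta/H$.
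2. For each pair $q,r$ of states of $\mathcal M_j$, put into $W_{j+1}$ a strategy attaining $\beta_{\mathrm{Ext}(W_j)}(q,r)$.

Return $\hat{\mathcal M}=\mathcal M_{H-1}$. This takes $K_n\cdot\mathrm{poly}$ runs. Assume that all estimations succeed.

In any MDP with at most $n$ states, let $\pi(t)$ be the probability that $\alpha$ ends in $t$. Then $\mathrm{reach}(t)\le\zeta+2K_n\pi(t)$. This is immediate for the initial state, and follows from (2) with $X=Q\setminus\{t\}$ for the others. So $Y=\{\pi\ge\kappa\}$ is dominant in $\mathcal M$, and $Y'=\{\pi\ge\kappa_1\}$ is dominant in $\hat{\mathcal M}$.

By Lemma 4.5 in round $j$, any $q,r\in Y$ have close states $\bar q,\bar r$ in $\mathcal M_j$. Thus
$$\beta_{W_{j+1}}(q,r)\le\beta_{W_{j+1}}(\bar q,\bar r)+2\eta=\beta_{\mathrm{Ext}(W_j)}(\bar q,\bar r)+2\eta\le\beta_{\mathrm{Ext}(W_j)}(q,r)+4\eta,$$
and the family is consistent on $Y$.

In the last round, apply Lemma 4.5 from $\hat{\mathcal M}$ to $\mathcal M$. Each state of $Y'$ is close to a state with $\pi\ge\kappa_1/4n$, which lies in $Y$. Applying the lemma to the outcome "heads" shows that the initial states are close. Lemma 4.6 completes the proof. ∎

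For the time bound, we use plans as the sample points of a dynamic program in the style of [2, 14].

*Proof of Theorem 4.3(2).* Put $\zeta=\varepsilon/4n$. Call a state $t$ *good* if $\mathrm{reach}(t)\ge2\zeta$. To the plans of Lemma 4.4 with $k=n$, add the empty plan, which succeeds at once. Each good $t$ then has a plan that is faithful for $(q_0,t)$ and succeeds with probability at least $\zeta/K_n$.

We build sets $\Gamma_h$ of strategies of length $h$, starting with the empty strategy. For each plan $G$, state $y$ of $\mathcal A$, input $x$, output $o$, and $w\in\Gamma_h$, estimate the probability of the following event: $G$ succeeds, $x$ then produces $o$, and $w$ then takes $\mathcal A$ from $y\cdot xo$ to acceptance. Use additive accuracy $\zeta\varepsilon/(4bHK_n)$.

For each $(G,y)$, choose $x$ and $(w_o)_o$ maximizing the sum of the estimates over $o$. Put the resulting strategy into $\Gamma_{h+1}$, stored by pointers into $\Gamma_h$. We have $|\Gamma_h|\le(K_n+1)|\mathcal A|$. By Hoeffding's inequality, all estimates can be made accurate with probability $1-\delta$ within the stated time.

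Let $v_h(t,y)$ be the best acceptance probability from $(t,y)$ among strategies in $\Gamma_h$. If $t$ is good, the strategy chosen for its faithful plan and $y$ has value at least
$$\max_x\sum_oP(o\mid t,x)\,v_h(t\cdot xo,\,y\cdot xo)-\frac{\varepsilon}{2H}.$$

Return the strategy chosen in the last round for the empty plan and the initial state of $\mathcal A$. Unroll the displayed bound along an optimal strategy, stopping at the first state that is not good. Such a state is visited with probability at most $2n\zeta=\varepsilon/2$. The $H$ rounds lose at most a further $\varepsilon/2$. ∎

## 5 Lower bounds

We address two remaining questions.

- **RQ1.** Can the cost per state be reduced?
- **RQ2.** When polynomially many runs suffice, can the verdict be computed in polynomial time?

**Theorem 5.1.** *For each $b\ge2$ there are $c>0$ and $m_0$ with the following property. Let $m$ be defined from $k$ and $H$ as in Section 4.1, and suppose that $m\ge m_0$ and $2\le a\le2^m$. For $\varepsilon=1/4$ and $\delta=1/3$, each of the following needs at least $(c\,a\,m^{b-1})^k$ runs in the worst case, regardless of their length:*

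1. *conformance testing with $k$ extra states, against a specification with $b$ states;*
2. *near-optimal strategy synthesis for $k$-state systems and a bounded LTL formula.*

For fixed alphabets and $\log H\le n\le\sqrt H$, we have $m=\Theta(\log H/\log\log H)$, and the polynomial in Theorem 4.3 is $2^{O(n)}$. Theorems 4.3 and 5.1 thus give the rate stated in the abstract.

### 5.1 Stochastic combination locks

Identify the outputs with $\mathbb Z_b$. Put $g=\lfloor m/(8b+8)\rfloor$ and $p=g^{-(b+1)}$. By choosing $m_0$ large, we may assume that $g$ is large in terms of $b$.

The specification $\mathcal D$ has one state per label, starts with label $0$, and ignores its inputs. From label $o$, it *advances* to $o+1$ with probability $p^2$. It moves to each label outside $\{o,o+1\}$ with probability $p$. Otherwise it *repeats* $o$, which has probability at least $1-bp$.

A *lock* has $k$ states of three kinds:

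- a *dead* copy of $\mathcal D$;
- $b$ *goal* states, one per label, which always advance among themselves;
- *live* states $0,\dots,k-2b-1$, where $i$ has label $i\bmod b$ and $0$ is initial.

A live state produces outputs exactly as $\mathcal D$ does, under every input. It has one *key* input, and any other input leads to the dead copy. Under the key, an advance leads from $i$ to $i+1$, or to the goal from the last live state. Each other output $o$ follows a *pointer* to a live state with label $o$.

Divide the live states into intervals, called *stages*, with lengths between $g$ and $2g$. The first $b$ states of a stage form its *base*. They have a fixed key and point to the base states with the required labels.

Choose the *settings* (key and pointers) of the remaining states randomly, in increasing order. The setting of $i$ is uniform subject to two conditions:

1. Its pointers lead to earlier states of the same stage.
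2. Its pair (key, repeat pointer) differs from that of every earlier state of the stage with the same label.

Suppose that $i$ has offset $r\ge b$ in its stage, and let $j=\lfloor r/b\rfloor$. Exactly $j$ earlier states of the stage have its label, and at least $j$ have each other label. So $i$ has at least $(a-1)j^{b-1}$ possible settings. At most $(2g)^{b-1}$ of them have any given key.

**Lemma 5.2.** *Take two different states with the same label in one stage. No input sequence keeps both out of the dead copy during $2g$ consecutive repeats.*

*Proof.* As long as the two keys agree, condition 2 forces the repeat pointers to differ. The two states would therefore remain different throughout. But $2g$ repeats bring both to the base state with their label. ∎

### 5.2 RQ1: The number of runs

**Lemma 5.3.** *There is $c'>0$, depending only on $b$, such that every strategy reaches the goal of a random lock with probability at most $\theta=(c'a\,m^{b-1})^{-k}$.*

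*Proof.* We may assume that the strategy is deterministic. Until the goal is reached, the outputs follow $\mathcal D$ independently of the lock, so we may generate them in advance.

Let $i$ be a live state outside the base, with offset $r$. Only smaller states are visited before $i$. Condition on their settings and on the run up to its first arrival at $i$. The setting $\tau$ of $i$ is still uniform. Let $\omega$ be the future output sequence, which also determines the future inputs.

Say that $\omega$ *opens* $\tau$ if the run advances beyond $i$ without dying. The *ideal run* of $\tau$ follows $\omega$ as if every input were the key. Say that $\omega$ *reveals* $\tau$ if, in this ideal run, each non-advancing output occurs at $i$ before the advance does, and its first occurrence at $i$ is followed by $2g$ repeats.

At most one setting is both opened and revealed. Indeed, suppose that $\omega$ opens two settings and reveals one of them. Their keys equal the first input, so their pointers differ. Their runs agree until an output with different pointers first occurs at $i$. This happens before the advance and is followed by $2g$ repeats. By Lemma 5.2 one of the runs dies, a contradiction.

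The ideal run returns to $i$ almost surely until it advances beyond $i$, and the outputs at these visits are independent. The advance precedes a given other output with probability at most $p^2/p=p$. A block of $2g$ repeats fails with probability at most $2gbp$. So a fixed setting is not revealed with probability at most
$$b(1+2gb)p\le(2g)^{-(b-1)}.$$
Only settings whose key is the first input can be opened, and there are at most $(2g)^{b-1}$ of them. The expected number of opened settings is therefore at most $2$. Hence the conditional probability of passing $i$ is at most
$$\frac{2}{(a-1)\lfloor r/b\rfloor^{b-1}}.$$

To reach the goal, the run must pass all these states in order, so the bounds multiply. For a stage of length $h$, the reciprocal of the product is at least
$$\Bigl(\frac a4\Bigr)^{h-b}\left(\frac{(h-1)!}{(b-1)!\,(2b)^h}\right)^{b-1}\ge(c_1a\,m^{b-1})^h,$$
for some $c_1\in(0,1)$ depending only on $b$. Here we used $(h-1)!\ge(h/2e)^h$, $h\ge m/(16b+16)$, and $a\le2^m$.

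The stages have total length $k-2b$. Since $am^{b-1}\le2^{bk}$, we can take $c'=2^{-2b^2}c_1$. ∎

*Proof of Theorem 5.1.* Let $\varphi$ say that step $H$ is an advance:
$$\varphi=\mathcal X^{H-1}\bigvee_{o}\bigl(o\wedge\mathcal X(o+1)\bigr).$$
Its probability in $\mathcal D$ is $p^2\le1/8$.

In a lock, consider the strategy that always feeds the key. It never returns to an earlier stage, and $2g$ consecutive advances leave any stage. Its expected time to the goal is at most
$$(k/g)\cdot2g\,p^{-4g}\le2k\,m^{m/2}\le(H-1)/4,$$
because $H\ge k(m^m-1)$. By Markov's inequality, it satisfies $\varphi$ with probability at least $3/4$. In particular, every lock has $d_H$-distance at least $5/8$ from $\mathcal D$.

Couple an algorithm's interaction with a random lock to its interaction with $\mathcal D$. The two agree until a goal is reached. The interaction with $\mathcal D$ is independent of the lock. By Lemma 5.3, some goal is reached within $Z$ runs with probability at most $Z\theta$.

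A tester must accept $\mathcal D$ and reject each lock with probability at least $2/3$. Therefore $Z\theta\ge1/3$.

A synthesis algorithm must, with probability at least $2/3$, return a strategy satisfying $\varphi$ with probability at least $1/2$. Such a strategy reaches the goal with probability at least $3/8$. Executing it as one more run gives $(Z+1)\theta\ge1/4$.

For large $m_0$ we have $\theta\le1/8$. Both cases then give $Z\ge1/(8\theta)$, and $c=c'/8$ works. ∎

> **Answer to RQ1.** For fixed alphabets, the cost per state in Theorems 4.2 and 4.3(1) is optimal up to a constant factor.

### 5.3 RQ2: The cost of the verdict

Our tester uses the exhaustive search of Lemma 3.2. We adapt the noisy-parity automaton of Kearns et al. [8] to show that the verdict is hard even without extra states.

The *noisy parity problem* is to distinguish two sources of samples $(v,y)$, where $v$ is uniform in $\{0,1\}^J$. In the first, $y$ is an independent uniform bit. In the second, $y$ is $\langle z,v\rangle\bmod2$ for an unknown $z$, flipped with probability $1/3$.

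**Proposition 5.4.** *Suppose that conformance testing can be solved in time $\mathrm{poly}$ when $k=0$, all specification states belong to the basis, and the alphabets are part of the input. Then the noisy parity problem can be solved in polynomial time.*

*Proof.* Let $J\ge5$. The outputs are $1,\dots,J$, and the inputs are the pairs $(i,j)$ with $1\le i\le j\le J$.

The specification first emits $J$ uniform bits, encoded as $1$ and $2$, using $2J+1$ states. Input $(i,j)$ then leads to a state $y_{ij}$ with label $1$. This state emits $o$ with probability
$$\frac{1+\frac12[o=i]+\frac12[o=j]}{J+1}$$
and enters an absorbing state with label $o$.

For $H=J+2$, all states form a $1/(2J+2)$-basis. Each is reachable with probability at least $1/(J+1)$. The states $y_{ij}$ differ in their next output distributions. Other states with equal labels differ in when, if ever, an output above $2$ can first appear.

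The implementation $\mathcal M_z$ uses at most $2J$ further states to track the parity $\langle z,v\rangle$ of the emitted bits. On input $(i,j)$, it enters $y_{ii}$ if the parity is $0$, and $y_{jj}$ otherwise. It omits the $J(J-1)/2\ge2J$ states $y_{ij}$ with $i<j$. So it has no extra states, and its distance from the specification is at least $1/(2J+2)$.

One sample $(v,y)$ simulates one run. Emit $v$. After an input $(i,j)$ with $i<j$, choose the absorbing label as follows. With probability $3/(J+1)$, choose $i$ if $y=0$ and $j$ if $y=1$. Otherwise choose uniformly among the other labels. Inputs $(i,i)$ are simulated directly.

The first source produces exactly the specification, and the second produces exactly $\mathcal M_z$. A tester with $\varepsilon=1/(3J+3)$ distinguishes them. ∎

> **Answer to RQ2.** Not in general, unless the noisy parity problem is easy.

## 6 Conclusions and future work

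We proved a Vasilevskii–Chow theorem for deterministic MDPs and derived the worst-case number of runs for probabilistic black-box checking. An unknown state costs a factor $\Theta(a\,m^{b-1})$, in place of the classical factor $a$.

The constant in $K_k$ is far too large for direct use, and we have not determined its dependence on $b$. It would be useful to evaluate local plans experimentally as the equivalence test of ProbBBC, and to compare them with the randomized test methods used for non-stochastic machines [10, 11]. Other directions are to identify specifications that admit polynomial-time verdicts, and to treat SUTs that are general partially observable MDPs [9].
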